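\documentclass{llncs}
\usepackage{times,amsmath,amssymb,algorithm,algorithmic}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\begin{document}

\title{Residual Covariance Thresholding: Joint Graphical Lasso in Nearly Linear and Subquadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper asks how fast joint graphical lasso can be solved when covariance thresholding does not split it into small blocks. Call an estimate $\eps$-exact if it is the exact solution for covariance matrices that differ from the given ones by at most $\eps$ in every entry. For $K$ classes and $p$ variables, we compute a sparse $\eps$-exact estimate in randomized time $\tO(Kp^2/\eps^2+K^{5/2}p^{3/2}/\eps^9)$, with no assumption on conditioning, sparsity or graph structure. When $K$ and $1/\eps$ are polylogarithmic, this is nearly linear in the size of the input, which is optimal. We also show that everything except $\tO(1/\eps)$ thresholding steps takes about $p^{3/2}$ time. It follows that, for fixed $K$ and $\eps$, the problem can be solved from any dataset in time $p^{2-\Omega(\sqrt\eps/\log(2/\eps))}$ after one nearly linear pass over the data, without forming a covariance matrix. To our knowledge, both bounds are new even for a single class.
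\end{abstract}

\section{Introduction}

The graph of a Gaussian graphical model is the nonzero pattern of its precision matrix. A standard estimator of this matrix is graphical lasso \cite{yuan,banerjee,friedman}. Joint graphical lasso \cite{guo,danaher} extends it to several related classes. Many solvers exist \cite{daspremont,friedman,quic,bigquic,rolfs,danaher}. Each sweep or iteration computes or maintains a dense inverse or factorization, and the iteration bounds depend on the dimension or the conditioning. One inversion costs $O(p^3)$ operations classically, and $p^{9/4+o(1)}$ with the fastest known matrix multiplication \cite{omega}.

Covariance thresholding reduces this cost by finding blocks of the solution in advance \cite{witten,mazumder,danaher}. Tang, Yang, Peng and Xu \cite{tang} obtained smaller blocks by giving each class its own partition. They also suggested a dynamic form of thresholding that would use intermediate estimates. No partition helps, however, once the estimated graph has a large connected component.

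Earlier ways around this obstacle need assumptions. Zhang, Fattahi and Sojoudi \cite{zhang} reach linear time after a quadratic thresholding step, provided that thresholding reveals the signs of the solution and the thresholded matrix has a sparse Cholesky factor. Jambulapati, Shiragur and Sidford \cite{jss} give nearly linear algorithms for inverses of symmetric M-matrices. Shwartz and Nadler \cite{shwartz} find the large entries of an approximately sparse covariance matrix in subquadratic time. Peixoto \cite{peixoto} targets the quadratic barrier in network reconstruction directly. His subquadratic bound rests on a conjecture about a neighbor search heuristic and on a dimension-free number of iterations.

This paper removes such assumptions. We threshold the \emph{residual} between the empirical covariance and the covariance of the current fit, and we never invert a matrix. The output solves joint graphical lasso exactly for an input perturbed by at most $\eps$ per entry. This is a natural accuracy, since a covariance matrix computed from $n$ samples already has entrywise error of order $\sqrt{\log p/n}$. For that $\eps$ our leading term is $\tO(Kp^2n)$, the cost of forming the covariance matrices. For constant $\eps$, which corresponds to $n=O(\log p)$, the time is subquadratic. Theorems \ref{thm:linear}--\ref{thm:subquad} give the precise statements.

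Several ingredients are borrowed. Repeatedly solving a residual problem to low accuracy is familiar from maximum flow \cite{sherman}. The power barrier and its analysis come from spectral sparsification \cite{alo,leesun}, and the monotone loop in Lemma \ref{lem:diag} resembles the rounding procedure in \cite{fazel}. We also use multiplicative weights \cite{ahk}, entry sampling \cite{achlioptas}, Clarkson's constraint sampling \cite{clarkson}, and the polynomial method for finding correlations \cite{valiant,acw}. The new steps are a refinement scheme that turns rough objective guarantees into an optimality condition on every entry, a way to run it without condition number bounds, and the reduction to coarse thresholding.

\section{Notation and Definition}

Let $p\ge2$, $N=Kp$, $0<\eps\le1$ and $\ell=\log(2N/\eps)$. The notation $\tO$ hides powers of $\ell$. Constants in $O(\cdot)$ are absolute unless stated otherwise, and $C$ denotes a large constant.

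\textbf{Stacked matrices.} We identify $K$ symmetric $p\times p$ matrices $A^{(1)},\dots,A^{(K)}$ with one block diagonal $N\times N$ matrix $A$. Its rows are indexed by $u,v$. We write $\ip AB=\tr(AB)$, $\|A\|_1=\sum_{u,v}|A_{uv}|$ and $\|A\|_\infty=\max_{u,v}|A_{uv}|$. The diagonal matrix $\rho(A)$ has entries $\sum_v|A_{uv}|$, so $-\rho(A)\preceq A\preceq\rho(A)$.

\textbf{Pairs.} For a pair $e=\{i,j\}$ of distinct variables, let $A_e=(A^{(k)}_{ij})_{k\le K}\in\mathbb R^K$. The pair is \emph{active} in $A$ if $A_e\ne0$. A matrix is \emph{on} a set of pairs if all its active pairs lie in that set. Its diagonal is unrestricted.

\textbf{Cost model.} Real arithmetic, elementary functions, and uniform or Gaussian draws have unit cost. Each randomized step below fails with probability at most $(\eps/N)^C$, for any desired constant $C$. There are polynomially many steps, so we take a union bound and argue on the event that none fails.

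\textbf{Standard tools.} Besides scalar concentration inequalities, we use the following.
\begin{itemize}
\item If $A,B\succeq0$ and $q\ge1$ is an integer, then $\tr[(AB)^q]\le\tr(A^qB^q)$ \cite{lieb}.
\item If $X_1,X_2,\dots$ are independent centered symmetric $N\times N$ matrices with operator norm at most $\sigma$, and $\sum\mathbb EX_j^2\preceq\sigma I$, then $\Pr(\|\sum X_j\|_{\rm op}>t)\le2Ne^{-t^2/(3\sigma)}$ for $0<t\le1$ \cite{tropp}.
\item Against $T$ linear losses bounded by $L$ in absolute value on a polytope with $m$ vertices, multiplicative weights has average regret $O(L\sqrt{\log m/T})$ \cite{ahk}.
\item An $m\times m^{0.17}$ matrix and an $m^{0.17}\times m$ matrix can be multiplied in $O(m^2\log^2m)$ operations \cite{coppersmith}.
\end{itemize}

We access inverses only through Gaussian samples.

\begin{lemma}\label{lem:sample}
Let $\Theta$ have at most $m$ nonzeros and satisfy $D/2\preceq\Theta\preceq\kappa D$ for a given positive diagonal $D$. Let $q=O(\ell)$ be a nonnegative integer, let $\kappa,1/\zeta\in[1,(N/\eps)^{O(1)}]$, and put
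\begin{equation}\label{eq:V}
V=\Theta^{-1}+q(\Theta^{-1}D)^q\Theta^{-1}.
\end{equation}
In time $\tO(m\sqrt\kappa)$ one can draw a centered Gaussian vector whose covariance lies between $(1-\zeta)V$ and $(1+\zeta)V$. Hence $O(\ell/\zeta^2)$ draws estimate each $V_{uv}$ within $O(\zeta)\sqrt{V_{uu}V_{vv}}$.
\end{lemma}
\begin{proof}
Let $B=D^{-1/2}\Theta D^{-1/2}$. For independent standard Gaussian vectors $\xi,\xi'$, the vector $D^{-1/2}(B^{-1/2}\xi+\sqrt q\,B^{-(q+1)/2}\xi')$ has covariance $V$. The function $x^{-s}$ is analytic and bounded by $4^s$ inside the ellipse through $1/4$ with foci $1/2$ and $\kappa$. Its degree-$t$ Chebyshev interpolant on $[1/2,\kappa]$ therefore has error $O(4^s\sqrt\kappa)e^{-\Omega(t/\sqrt\kappa)}$ \cite[Theorem 8.2]{trefethen}. Degree $\tO(\sqrt\kappa)$ gives relative error $\zeta/3$ for both powers. \qed
\end{proof}

\section{Joint Graphical Lasso}

Let $S\succeq0$ be the stacked empirical covariance. As in \cite{danaher,tang}, we use the group penalty $\phi(x)=\lambda_1\|x\|_1+\lambda_2\|x\|_2$, with $\lambda_1,\lambda_2\ge0$. The problem is to minimize
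\begin{equation}\label{eq:f}
f(\Theta)=-\log\det\Theta+g(\Theta),\qquad
g(\Theta)=\ip S\Theta+\lambda_0\tr\Theta+2\sum_e\phi(\Theta_e),
\end{equation}
over $\Theta\succ0$ on a set $\cE$ of allowed pairs. Here $\lambda_0=\lambda_1$ if the diagonal is penalized and $\lambda_0=0$ otherwise. Usually $\cE$ contains all pairs. Taking $K=1$ gives graphical lasso, and zero penalties give maximum likelihood estimation on the graph $\cE$. We rescale so that
\begin{equation}\label{eq:scale}
\max_uS_{uu}+\lambda_1+\lambda_2\le1 .
\end{equation}
This only fixes the unit in which $\eps$ is measured.

\textbf{$\eps$-exact solution.} A matrix $\hat\Theta$ is \emph{$\eps$-exact} if it is the minimizer of (\ref{eq:f}) after $S$ is replaced by some symmetric $\tilde S$ with $\|\tilde S-S\|_\infty\le\eps$. Equivalently, some subgradient of $g$ at $\hat\Theta$ is within $\eps$ of $\hat\Theta^{-1}$ in every entry on the diagonal and on $\cE$.

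Any guarantee that follows from an entrywise bound on $S-\Sigma$, where $\Sigma$ is the true covariance, thus holds for $\hat\Theta$ with that bound increased by $\eps$. The analysis of edge recovery in \cite{ravikumar} is of this kind. For a direct example, suppose $\|S-\Sigma\|_\infty\le\eps$ and $\lambda_0=\lambda_1\ge2\eps$. Let $P$ be the penalty in (\ref{eq:f}), $\tilde f$ the perturbed objective, and $L(\Theta)=-\log\det\Theta+\ip\Sigma\Theta$ the population loss. Since $|\ip{\tilde S-\Sigma}\Theta|\le P(\Theta)$, every feasible $\Theta$ satisfies
\[
L(\hat\Theta)\le\tilde f(\hat\Theta)\le\tilde f(\Theta)\le L(\Theta)+2P(\Theta).
\]

\section{Static Thresholding}

For $c\in\mathbb R^K$, define the \emph{violation}
\begin{equation}\label{eq:nu}
\nu(c)=\max_{\|x\|_1\le1}\{\ip cx-\phi(x)\}.
\end{equation}
By duality, $\nu(c)$ is the $\ell_\infty$ distance from $c$ to $\partial\phi(0)$. Thus $\nu$ is even and $1$-Lipschitz, $\nu(c)\le\|c\|_\infty$, and for $t\ge0$,
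\[
\nu(c)\le t\iff\sum_k(|c_k|-\lambda_1-t)_+^2\le\lambda_2^2 .
\]
Global thresholding \cite{danaher} splits the variables into the components of the graph $\{e:\nu(S_e)>0\}$. Hybrid thresholding \cite{tang} refines these components class by class.

Both rules are static, in that they examine only $S$. If $|S^{(k)}_{i,i+1}|>\lambda_1+\lambda_2$ for all $i$, the solution for class $k$ is connected and no exact rule can split it. We will instead apply the same test to $\hat W-S$, where $\hat W$ is a low-rank sketch of the current covariance. The test then identifies the pairs that the current fit fails to explain.

\section{Residual Thresholding}

The following theorems hold for every $S\succeq0$ satisfying (\ref{eq:scale}). Each algorithm succeeds with probability at least $1-1/p$, and its output has $\tO(Kp/\eps^2)$ active pairs.

\begin{theorem}\label{thm:linear}
For any $\cE$, an $\eps$-exact solution can be computed in time
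\[
\tO\big(K|\cE|/\eps^2+K^{5/2}p^{3/2}/\eps^9\big).
\]
\end{theorem}

This theorem does not use fast matrix multiplication. With zero penalties and all pairs allowed, it finds a sparse $\hat\Theta$ with $\|\hat\Theta^{-1}-S\|_\infty\le\eps$, even if $S$ is singular. On any graph with $O(p)$ edges, its dependence on $p$ is $\tO(p^{3/2})$.

When $S$ is given entry by entry, $\Omega(Kp^2)$ time is necessary. To see this, take $\lambda_1+\lambda_2+\eps\le1/8$, and let $S$ equal $I/2$ except for one hidden symmetric pair of entries equal to $2/5$. These are the only off-diagonal entries of $\hat\Theta^{-1}$ above $1/4$, so any solver must locate them.

The next theorem isolates this search. A \emph{thresholding call} receives matrices $Y^{(k)}\in\mathbb R^{p\times r}$, with $r=\tO(\eps^{-2})$ and squared row norms at most $131$. Put $\hat W^{(k)}=Y^{(k)}Y^{(k)\top}$. Call a pair \emph{suspect} if $\nu((\hat W-S)_e)>\eps/8$ and \emph{violated} if $\nu((\hat W-S)_e)>\eps/4$. The call is promised that only $\tO(Kp^{3/2}/\eps^2)$ pairs are suspect. It must return a set of suspect pairs that includes all violated pairs.

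\begin{theorem}\label{thm:reduction}
When all pairs are allowed, an $\eps$-exact solution can be computed with $\tO(1/\eps)$ thresholding calls and $p^{3/2}(K\ell/\eps)^{O(1)}$ further operations, including reads of $S$.
\end{theorem}

\begin{theorem}\label{thm:subquad}
There is an absolute constant $c>0$ with the following property. Fix $K$ and $\eps$, and allow all pairs. Given data $X^{(k)}\in\mathbb R^{p\times n_k}$ with $S^{(k)}=X^{(k)}X^{(k)\top}$ and $n=\sum_kn_k$, an $\eps$-exact solution can be computed in time
\[
\tO\big(np+p^{2-c\sqrt\eps/\log(2/\eps)}\big),
\]
where the hidden constant depends on $K$ and $\eps$.
\end{theorem}

\textbf{Parameters.} Set $\eta=\eps/(C\ell)$ and $G_0=N\log(e/\eta)$, where $e$ is here Euler's number. Set $M=N+4G_0/\eta$. \textbf{Algorithm 1} has $J_0=\lceil\log_2(200G_0/\eta^2)\rceil=O(\ell)$ phases, and we choose $C$ so that
\begin{equation}\label{eq:budget}
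(J_0+6)\eta\le\eps/8 .
\end{equation}
Let $\delta=c_0\eta$, where $c_0\le1/10$ is a small absolute constant. The \emph{direct} version of the algorithm proves Theorem \ref{thm:linear}, and the \emph{sampled} version proves Theorem \ref{thm:reduction}.

\begin{algorithm}[t]
\caption{Residual Covariance Thresholding}
\begin{algorithmic}
\STATE \emph{Sampled version only:} put each pair in $\cR$ independently with probability $p^{-1/2}$, and replace $\phi$ by $\phi+\frac\eps2\|\cdot\|_1$ on pairs outside $\cR$
\STATE $\Theta_0\gets I$, $a\gets\eta$, $G\gets G_0$
\WHILE{$G>\eta^2/200$}
\IF{direct version}
\STATE Compute $\bar\Theta$ by Lemma \ref{lem:work} with $\cW=\cE$
\ELSE
\STATE $\cW\gets\cR\cup\{\text{active pairs of }\Theta_0\}$
\FOR{$j=1$ to $\lceil1048/\eta\rceil$}
\STATE Compute $\bar\Theta_j$ and a sketch $\hat W_j$ by Lemma \ref{lem:work} on $\cW$
\STATE Add to $\cW$ the pairs returned by a thresholding call on $\hat W_j-S$
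\ENDFOR
\STATE Let $\bar\Theta$ be the average of the $\bar\Theta_j$
\ENDIF
\STATE Sparsify $\bar\Theta-\Theta_0$ by Lemma \ref{lem:sparse} and add the result to $\Theta_0$
\STATE $a\gets a+\eta$, $G\gets G/2$
\ENDWHILE
\RETURN the matrix obtained from $\Theta_0$ by Lemma \ref{lem:finish}
\end{algorithmic}
\end{algorithm}

In the sampled version, $f$ and $g$ include the increased penalties. An $(\eps/8)$-exact solution of that problem is $\eps$-exact for the original, because the increase changes each subgradient entry by at most $\eps/2$. In both versions, $g$ is convex, nonnegative on positive definite matrices, and $\frac32$-Lipschitz in $\|\cdot\|_1$.

\textbf{Measuring progress.} We measure how much the objective can improve when movement costs $a$ per unit:
\[
\Gamma_a(\Theta)=\sup_{\Theta'\succ0\text{ on }\cE}\{f(\Theta)-f(\Theta')-a\|\Theta'-\Theta\|_1\}.
\]
Each phase starts with $\Gamma_a(\Theta_0)\le G$. It raises $a$ by $\eta$ and halves $G$. Within a phase, put
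\[
R=2G/\eta,\qquad h(\Theta)=g(\Theta)+(a+\eta)\|\Theta-\Theta_0\|_1,\qquad F=-\log\det+h .
\]
The function $h$ is convex and $2$-Lipschitz. Every $\Theta\succ0$ on $\cE$ satisfies
\begin{align}
F(\Theta)&\ge F(\Theta_0)-G+\eta\|\Theta-\Theta_0\|_1,\label{eq:growth}\\
-\log\det\Theta&\ge-\log\det\Theta_0-G-2\|\Theta-\Theta_0\|_1.\label{eq:lower}
\end{align}
The first inequality restates $\Gamma_a(\Theta_0)\le G$, and the second follows by subtracting $h$. In particular, $F$ has a minimizer $\Theta^*$, and $\|\Theta^*-\Theta_0\|_1\le G/\eta$.

\begin{lemma}\label{lem:phase}
We have $\Gamma_\eta(I)\le G_0$. If $\Gamma_a(\Theta_0)\le G$ and $F(\Theta_1)\le F(\Theta^*)+G/2$, then $\Gamma_{a+\eta}(\Theta_1)\le G/2$ and $\|\Theta_1-\Theta_0\|_1\le R$.
\end{lemma}
\begin{proof}
We have $f(I)\le N$. Since $g(\Theta')\ge0$,
\[
-f(\Theta')-\eta\|\Theta'-I\|_1\le\log\det\Theta'-\eta\tr\Theta'+\eta N\le N\log(1/\eta).
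\]
This proves the first claim. For the second, expand $F(\Theta_1)\le F(\Theta')+G/2$ and use the triangle inequality. The distance bound follows from (\ref{eq:growth}). \qed
\end{proof}

A phase therefore only has to minimize $F$ over a ball of radius $R$ with error $\eta R/4$. The relative accuracy is the same in every phase. As long as the phases succeed,
\begin{equation}\label{eq:ranges}
\|\Theta_0\|_1\le M=\tO(N/\eps),\qquad \eta/50\le R\le M,\qquad G\le R.
\end{equation}
At the end, $G$ is too small for even one entry to be far from optimal.

\begin{lemma}\label{lem:finish}
Suppose $\Theta_0$ has $m$ nonzeros, $\|\Theta_0\|_1\le M$, $a\le1/2$ and $\Gamma_a(\Theta_0)\le\eta^2/200$. An $(a+5\eta)$-exact solution with no new active pairs can be computed in time $\tO(m\sqrt N\eps^{-4}+K|\cA|\eps^{-2})$, where $\cA$ is the set of active pairs of $\Theta_0$.
\end{lemma}
\begin{proof}
Put $G=\eta^2/200$, $D=(G/M)\rho(\Theta_0)$, $\Theta=\Theta_0+D$ and $W=\Theta^{-1}$. Then $D\preceq\Theta\preceq(1+M/G)D$. Since $\tr D\le G$, we have $\Gamma_a(\Theta)\le3G$. Also $W_{uu}\le4$ for all $u$. Otherwise, adding $1/W_{uu}$ to $\Theta_{uu}$ would give $\Gamma_a(\Theta)\ge\log2-1/2>3G$.

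Let $t=\eta/32$. If $\|U\|_1\le t$, the nuclear norm of $W^{1/2}UW^{1/2}$ is at most $4t$. Hence $\Theta+U\succ0$ and
\[
-\log\det(\Theta+U)\le-\log\det\Theta-\ip WU+16t^2,\qquad
\|(\Theta+U)^{-1}-W\|_\infty\le\eta .
\]
As $16t^2+3G\le\eta t$, every $U$ on $\cE$ with $\|U\|_1=t$ satisfies
\begin{equation}\label{eq:local}
g(\Theta+U)-g(\Theta)-\ip WU\ge-(a+\eta)\|U\|_1 .
\end{equation}

Use Lemma \ref{lem:sample} with $q=0$ to compute $\hat W$ within $\eta$ of $W$ on the diagonal and on $\cA$. Let $U^\circ$ minimize
\[
g(\Theta+U)-g(\Theta)-\ip{\hat W}U+(a+2\eta)\|U\|_1+\tfrac12\|U\|_F^2
\]
over matrices on $\cA$. This convex function vanishes at $0$ and is positive when $\|U\|_1=t$, by (\ref{eq:local}). Thus $\|U^\circ\|_1<t$. Return $\hat\Theta=\Theta+U^\circ$.

On the diagonal and on $\cA$, optimality of $U^\circ$ gives a subgradient of $g$ at $\hat\Theta$ within $a+2\eta+t$ of $\hat W$. It is therefore within $a+5\eta$ of $\hat\Theta^{-1}$. For $e\in\cE\setminus\cA$, apply (\ref{eq:local}) to matrices whose only nonzero entries belong to $e$. By homogeneity and the duality in (\ref{eq:nu}), $W_e-S_e$ is within $a+\eta$ of the subdifferential at zero of that pair's penalty. Replacing $W$ by $\hat\Theta^{-1}$ adds at most $\eta$.

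It remains to compute $U^\circ$. The problem separates over diagonal entries and pairs. For a pair, it has the form $\min_x\sigma(x)+\lambda_2\|x\|_2$, where $\sigma$ is $\frac12\|x\|_2^2$ plus a separable piecewise linear function with at most two kinks per coordinate. The case $\lambda_2=0$ is immediate. Otherwise let $x(\mu)$ minimize $\sigma(x)+\frac\mu2\|x\|_2^2$. The answer is $x(\mu)$ if $\mu\|x(\mu)\|_2=\lambda_2$ for some $\mu>0$, and is $0$ if there is no such $\mu$. On each of $O(K)$ intervals, every coordinate of $x(\mu)$ is constant or proportional to $1/(1+\mu)$, so the equation is a quartic. Sweeping the intervals takes $\tO(K)$ time. \qed
\end{proof}

\section{Solving a Phase without Matrix Inversion}

Fix a phase, and let $\cA$ be the set of active pairs of $\Theta_0$. Multiplicative weights needs bounded gradients, but $-\log\det$ has unbounded gradients, and a trial point $A$ may not even be positive definite. The next lemma repairs $A$ on the diagonal. It also supplies a bounded approximate gradient that pays for the repair.

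\begin{lemma}\label{lem:diag}
Let $A$ be a matrix on $\cE$ with at most $m\ge N$ nonzeros and $\|A-\Theta_0\|_1\le2R$. In time $\tO(m\sqrt N\eps^{-4.5})$ one can compute a diagonal $\bar\Lambda\succeq0$ with $A+\bar\Lambda\succ0$, and an implicit $W\succeq0$ with $W_{uu}\le130$, such that every $\Theta'\succ0$ satisfies
\begin{equation}\label{eq:oracle}
-\log\det(A+\bar\Lambda)+2\tr\bar\Lambda\le-\log\det\Theta'+\ip W{\Theta'-A}+O(\delta R).
\end{equation}
A Gaussian vector with covariance $W$, to the accuracy of Lemma \ref{lem:sample}, can be drawn in the same time.
\end{lemma}
\begin{proof}
We maintain diagonal matrices $\Lambda\succeq0$ and $D\succ0$, and write $\Theta=A+\Lambda$. For an integer $q=O(\ell)$ chosen below, define
\[
\psi_D(\Theta)=-\log\det\Theta+\tr[(D\Theta^{-1})^q].
\]
This function is convex in $\Theta$, and its gradient is $-V$, with $V$ as in (\ref{eq:V}). Its second term will keep $\Theta\succeq D/2$, which makes sampling fast. Start with
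\[
D=\delta\Big(\frac RM\rho(\Theta_0)+\rho(A-\Theta_0)+\frac RNI\Big),\qquad\Lambda=\rho(A-\Theta_0)+2D .
\]
Then $\Theta\succeq\Theta_0+2D$, $\tr D\le4\delta R$ and $\tr\Lambda\le3R$.

\emph{The procedure.} A \emph{step} with diagonal matrices $U_+,U_-\succeq0$ is the update
\[
\Lambda\gets\Lambda+(1+2\delta)U_+-U_-,\qquad D\gets D+\delta U_+ .
\]
Before each step, compute estimates $v_u\in[V_{uu}/2,2V_{uu}]$ by Lemma \ref{lem:sample}. Row $u$ is \emph{high} if $v_u\ge64$ and \emph{low} if $v_u\le4$. To \emph{raise} it, set $(U_+)_{uu}=D_{uu}/(32q)$. To \emph{lower} it, set $(U_-)_{uu}=\min\{\Lambda_{uu},D_{uu}/(32q)\}$. Unspecified entries are zero. Put
\[
J=\lceil64q\delta^{-1}\log(9N)\rceil+1,\qquad H=64+\sqrt R,\qquad T=\lceil JH+q\delta^{-2}\rceil .
\]
Repeat the following round until $T$ states have been recorded.
\begin{enumerate}
\item Take $J$ steps, each of which raises all high rows.
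\item If some $v_u>H$, take a \emph{large step}, with $(U_+)_{uu}=1/(2048q)$ for one such $u$. Otherwise record $(\Lambda,D)$, and take one step that raises all high rows and lowers all low rows.
\end{enumerate}
Let $\bar\Lambda$ and $W$ be the averages of $\Lambda$ and $V$ over the recorded states.

\emph{One step.} Suppose $U_+,U_-\preceq\Theta/(16q)$. Put $Z_\pm=\Theta^{-1/2}U_\pm\Theta^{-1/2}$, $Z=Z_+-Z_-$ and $B=\Theta^{-1/2}D\Theta^{-1/2}$. For $|z|\le1/(16q)$,
\[
(1+z)^{-q}\le1-qz+2q^2z^2,\qquad-\log(1+z)\le-z+2qz^2 .
\]
Moreover $Z^2\preceq2Z_+^2+2Z_-^2\preceq(Z_++Z_-)/(8q)$. The Lieb--Thirring inequality gives $\tr[(B(I+Z)^{-1})^q]\le\tr(B^q(I+Z)^{-q})$. Since $V=\Theta^{-1/2}(I+qB^q)\Theta^{-1/2}$, these facts give
\begin{equation}\label{eq:step}
\psi_D(\Theta+U_+-U_-)\le\psi_D(\Theta)-\tfrac34\ip V{U_+}+\tfrac54\ip V{U_-}.
\end{equation}
The rest of the step adds $\delta U_+$ to $D$ and $2\delta U_+$ to $\Theta$. Each quotient $x^\top Dx/x^\top\Theta x$ is then at most the larger of its previous value and $1/2$. By the Courant--Fischer theorem, the same holds for each ordered eigenvalue of $D\Theta^{-1}$. This part therefore increases $\psi_D(\Theta)$ by at most $N2^{-q}$.

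Consider the potential
\[
\Phi=\psi_D(\Theta)+11\tr\Lambda+\log\det\Theta_0+G+4R .
\]
By (\ref{eq:lower}), $\Phi\ge\tr[(D\Theta^{-1})^q]\ge0$. Initially $\Phi\le38R+N2^{-q}$. We have $V_{uu}\ge32$ on the support of $U_+$ and $V_{uu}\le8$ on the support of $U_-$. By (\ref{eq:step}), a step decreases $\Phi$ by at least
\[
\tfrac14\ip V{U_+}+\tr U_--N2^{-q}.
\]

\emph{Invariants.} Choose $q=O(\ell)$ so that $2^{q/2}$ exceeds $N/(\delta R)$, $40R$, and the bound (\ref{eq:count}) below on the number of steps. This is possible because that bound is polynomial in $q$ and $N/\eps$. Over the first $2^{q/2}$ steps, the errors $N2^{-q}$ total at most $\delta R$. We show by induction that all these steps satisfy $U_\pm\preceq\Theta/(16q)$. If this has held so far, then
\begin{equation}\label{eq:gain}
\Phi\le40R,\qquad\sum_{\text{steps}}\big(\tfrac14\ip V{U_+}+\tr U_-\big)\le40R .
\end{equation}
The first bound gives $\Theta\succeq D/2$, so raising and lowering are valid. The second gives $\sum\tr U_+\le5R$, and hence $\tr D\le9\delta R$. Raising row $u$ multiplies $D_{uu}\ge\delta R/N$ by $1+\delta/(32q)$. Thus \emph{each row is raised fewer than $J$ times in the entire run}.

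During part 1 of a round, $\Theta$ only increases. If $(\Theta^{-1})_{uu}>128$ at its end, then $V_{uu}>128$ throughout it, and $u$ was raised $J$ times. This is impossible. So $(\Theta^{-1})_{uu}\le128$ at the start of part 2, which makes a large step valid and completes the induction.

By (\ref{eq:gain}) there are $O(qR/H)$ large steps. The total number of steps is therefore at most
\begin{equation}\label{eq:count}
(J+1)\big(T+O(q\sqrt R)\big)=\tO\big(\delta^{-3}(1+\sqrt R)\big).
\end{equation}
The inequality $\Lambda\preceq2D/\delta$ holds initially and is preserved by every step. Hence $\Theta\preceq\rho(\Theta_0)+\rho(A-\Theta_0)+\Lambda\preceq\frac{3M}{\delta R}D$. By Lemma \ref{lem:sample}, a step costs $\tO(m\sqrt{M/(\delta R)})$. Together with (\ref{eq:ranges}) and (\ref{eq:count}), this gives the running time. To sample from $W$, add independent samples from the recorded states and divide by $\sqrt T$.

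\emph{The output.} In a recorded state $V_{uu}\le2H$. If $V_{uu}>128$, then $u$ is raised next. Therefore $W_{uu}\le128+2HJ/T\le130$. For a recorded state, convexity gives
\begin{align*}
-\log\det\Theta'+N2^{-q}&\ge\psi_D(\Theta'+2D)\\
&\ge-\log\det(A+\Lambda)-\ip V{\Theta'-A}+\ip V\Lambda-2\ip VD .
\end{align*}
Since $D$ only increases, the average of $\ip VD$ is at most $130\cdot9\delta R$. Rows that are not low have $V_{uu}\ge2$, so $\ip V\Lambda\ge2\tr\Lambda-2\sum_{u\text{ low}}\Lambda_{uu}$. A low row is lowered by at least $\delta\Lambda_{uu}/(64q)$. By (\ref{eq:gain}), the average of $\sum_{u\text{ low}}\Lambda_{uu}$ is thus $O(qR/(\delta T))=O(\delta R)$. Averaging the display and using convexity of $-\log\det$ proves (\ref{eq:oracle}). \qed
\end{proof}

Trial points may be dense. The next lemma replaces one by a sparse matrix that is slightly larger in the semidefinite order.

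\begin{lemma}\label{lem:sparse}
Let $\cA\subseteq\cW\subseteq\cE$, and let $\Delta$ be on $\cW$ with $\|\Delta\|_1\le R$. In time $O(N+K|\cW|)$ one can compute $\Delta'\succeq\Delta$ on $\cW$, with $\tO(N/\eps^2)$ active pairs outside $\cA$, such that
\[
\|\Delta'\|_1\le2R,\qquad h(\Theta_0+\Delta')\le h(\Theta_0+\Delta)+O(\delta R).
\]
\end{lemma}
\begin{proof}
Let $\tau=\delta^2R/(CN\ell)$. Keep the diagonal and the pairs in $\cA$. Keep each other active pair independently with probability $\pi_e=\min\{1,\|\Delta_e\|_1/\tau\}$, and divide it by $\pi_e$. Call the result $\Delta''$. By the Chernoff bound, $O(R/\tau)=\tO(N/\eps^2)$ pairs outside $\cA$ are kept.

Put $Q=\rho(\Delta)+(R/N)I$, so $\tr Q\le2R$. Each pair with $\pi_e<1$ contributes an independent centered summand to $Q^{-1/2}(\Delta''-\Delta)Q^{-1/2}$. A summand has at most one nonzero per row and norm at most $\tau N/R$. Its expected square is diagonal, and an entry $\Delta_{uv}$ contributes to row $u$ at most
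\[
\frac{\Delta_{uv}^2}{\pi_eQ_{uu}Q_{vv}}\le\frac{\tau N}R\cdot\frac{|\Delta_{uv}|}{Q_{uu}} .
\]
The expected squares therefore sum to at most $(\tau N/R)I$. The matrix Bernstein inequality gives $-\delta Q\preceq\Delta''-\Delta\preceq\delta Q$.

Set $\Delta'=\Delta''+\delta Q$. Then $0\preceq\Delta'-\Delta\preceq2\delta Q$. Since $S+\lambda_0I\succeq0$ has diagonal at most $1$, the linear part of $h$ increases by at most $4\delta R$. On a pair outside $\cA$, the remaining terms of $h$ are nonnegative and positively homogeneous in $\Delta_e$. Their sampled values are unbiased and, when $\pi_e<1$, at most $4\tau$. By the scalar Bernstein inequality their sum increases by at most $\delta R$. The same holds for $\|\Delta\|_1$. Finally, adding $\delta Q$ changes the $\ell_1$ norm by at most $2\delta R$. \qed
\end{proof}

We now solve a phase on a working set $\cW$. The guarantee also covers matrices outside the working set, which Section \ref{sec:sub} will need.

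\begin{lemma}\label{lem:work}
Let $\cA\subseteq\cW\subseteq\cE$ and $|\cA|=\tO(N/\eps^2)$. In time $\tO(K|\cW|/\eps^2+KN^{3/2}/\eps^9)$ one can compute $\bar\Theta\succ0$ on $\cW$, and an implicit $\bar W\succeq0$ with $\bar W_{uu}\le130$, such that
\begin{equation}\label{eq:work}
F(\bar\Theta)\le-\log\det\Theta'+\ip{\bar W}{\Theta'-\Theta_0-\Delta}+h(\Theta_0+\Delta)+G/8
\end{equation}
for all $\Theta'\succ0$ and all $\Delta$ on $\cW$ with $\|\Delta\|_1\le R$.

In $p^{3/2}(K\ell/\eps)^{O(1)}$ further time one can compute a sketch $\hat W^{(k)}=Y^{(k)}Y^{(k)\top}$ with $r=\tO(\eps^{-2})$ columns and $\|\hat W-\bar W\|_\infty\le\eta$. The sketch belongs to a fixed family of size $\exp(\tO(N/\eps^2))$.
\end{lemma}
\begin{proof}
The matrices $\Delta$ in the statement form a polytope with $2(N+K|\cW|)$ vertices. Run multiplicative weights on it for $T_1=\lceil\ell^3/\delta^2\rceil$ iterations.

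At iteration $t$, with current point $\Delta_t$, let $\Delta_t'$ be given by Lemma \ref{lem:sparse}. Apply Lemma \ref{lem:diag} to $A_t=\Theta_0+\Delta_t'$ to obtain $\bar\Lambda_t$ and $W_t$, and put $\Theta_t=A_t+\bar\Lambda_t$. Draw one vector $z_t$ with covariance $W_t$, and clip its entries to $[-\sqrt{C\ell},\sqrt{C\ell}]$. Choose a subgradient $s_t$ of $h$ at $\Theta_0+\Delta_t$, and use the loss $\Delta\mapsto\ip{s_t-z_tz_t^\top}\Delta$. Only entries on the diagonal and on $\cW$ are evaluated.

The losses are $O(\ell R)$, so the average regret is $O(\delta R)$. Given the history before $z_t$ is drawn, each entry of $z_tz_t^\top-W_t$ is $O(\ell)$ and has mean $O(\delta)$. Apply Azuma's inequality to each entry of $\sum_t(z_tz_t^\top-W_t)$ and to $\sum_t\ip{z_tz_t^\top-W_t}{\Delta_t}$. This gives, simultaneously for all $\Delta$,
\begin{equation}\label{eq:regret}
\frac1{T_1}\sum_t\ip{s_t-W_t}{\Delta_t-\Delta}\le O(\delta R).
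\end{equation}
Now use, in order, the Lipschitz bound on $h$, inequality (\ref{eq:oracle}) with Lemma \ref{lem:sparse}, and convexity of $h$:
\begin{align*}
F(\Theta_t)&\le-\log\det(A_t+\bar\Lambda_t)+2\tr\bar\Lambda_t+h(A_t)\\
&\le-\log\det\Theta'+\ip{W_t}{\Theta'-\Theta_0-\Delta_t}+h(\Theta_0+\Delta_t)+O(\delta R)\\
&\le-\log\det\Theta'+\ip{W_t}{\Theta'-\Theta_0-\Delta}+h(\Theta_0+\Delta)\\
&\qquad+\ip{s_t-W_t}{\Delta_t-\Delta}+O(\delta R).
\end{align*}
Let $\bar\Theta$ and $\bar W$ be the averages of $\Theta_t$ and $W_t$. Since $\delta R=2c_0G$, convexity of $F$ and (\ref{eq:regret}) prove (\ref{eq:work}) when $c_0$ is small enough. Each $A_t$ has $\tO(KN/\eps^2)$ nonzeros, which gives the running time.

For the sketch, take the empirical covariance of $O(\ell/\eta^2)$ samples from $\bar W$. Each sample is a normalized sum of independent samples from the $W_t$. Round the factors $Y^{(k)}$ to a fixed grid of spacing $(\eps/N)^{O(1)}$. Their $Nr$ entries are bounded, so the family has size $\exp(O(Nr\ell))$. \qed
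\end{proof}

\begin{proof}[of Theorem \ref{thm:linear}]
Take $\cW=\cE$, $\Theta'=\Theta^*$ and $\Delta=\Theta^*-\Theta_0$ in (\ref{eq:work}). This gives, with room to spare,
\begin{equation}\label{eq:goal}
F(\bar\Theta)\le F(\Theta^*)+G/4 .
\end{equation}
By (\ref{eq:growth}), $\|\bar\Theta-\Theta_0\|_1\le R$. Lemma \ref{lem:sparse} then yields $\Theta_1\succeq\bar\Theta$ with $F(\Theta_1)\le F(\Theta^*)+G/2$, again for small $c_0$. Lemma \ref{lem:phase} shows that the phase succeeds.

Each of the $O(\ell)$ phases adds $\tO(N/\eps^2)$ active pairs, so the hypothesis on $\cA$ persists. Lemma \ref{lem:finish} and (\ref{eq:budget}) give an $(\eps/8)$-exact solution. The total time is within a factor $O(\ell)$ of the bound in Lemma \ref{lem:work}. \qed
\end{proof}

\section{Thresholding in Subquadratic Time}\label{sec:sub}

The phases work at accuracy $\eta$, which tends to zero as $p$ grows. Subquadratic thresholding needs a constant gap. The sampled version creates this gap by using a smaller penalty on the random set $\cR$. A fit that nearly passes the strict test on $\cR$ passes it almost everywhere, and the remaining pairs only have to pass a looser test.

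\begin{proof}[of Theorem \ref{thm:reduction}]
The set $\cR$ has $\tO(p^{3/2})$ pairs and can be generated in that time by skipping geometrically distributed gaps. We first verify the promise made to the thresholding calls, and then prove (\ref{eq:goal}).

\emph{Few pairs are suspect.} Let $e\in\cR\setminus\cA$ and $\|x\|_1\le1$. In (\ref{eq:work}), take $\Theta'=\Theta_0$, and let $\Delta$ vanish except for $\Delta_e=Rx/2$. Together with (\ref{eq:growth}), this gives
\[
-G\le R\big(\ip{S_e-\bar W_e}x+\phi(x)+a+\eta\big)+G/8 .
\]
Hence $\nu((\bar W-S)_e)\le a+2\eta$, and $\nu((\hat W-S)_e)\le a+3\eta\le\eps/8$. So $\cR$ contains at most $|\cA|$ suspect pairs.

Choose $s=\tO(N/\eps^2)$ larger than the bound on $|\cA|$, the logarithm of the number of sketches, and $C\ell$. Suppose a fixed sketch has more than $16s\sqrt p$ suspect pairs. By the Chernoff bound, the probability that $\cR$ contains at most $s$ of them is at most $\exp(-2s)$. A union bound covers all sketches, including those chosen adaptively. Thus every call has at most $16s\sqrt p=\tO(Kp^{3/2}/\eps^2)$ suspect pairs.

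\emph{Each pair is missed at most once.} Let $\cW_j$ be the working set in run $j$ of a phase. Apply (\ref{eq:work}) with $\Theta'=\Theta^*$, taking for $\Delta$ the part of $\Theta^*-\Theta_0$ on the diagonal and on $\cW_j$. Pairs outside $\cW_j$ vanish in $\Theta_0$ and carry the increased penalty. Therefore
\[
F(\bar\Theta_j)\le F(\Theta^*)+\frac G8+2\sum_{e\notin\cW_j}\Big(\nu((\bar W_j-S)_e)-\frac\eps2\Big)_+\|\Theta^*_e\|_1 .
\]
If a pair contributes to this sum, it is violated for $\hat W_j$ and belongs to every later working set of the phase. Its coefficient is at most $\|\bar W_j-S\|_\infty\le131$. Over all runs, the last terms thus total at most $131\|\Theta^*-\Theta_0\|_1\le131G/\eta$. Averaging over the $\lceil1048/\eta\rceil$ runs proves (\ref{eq:goal}).

The rest of the proof of Theorem \ref{thm:linear} applies unchanged. In particular, Lemma \ref{lem:finish} never examines inactive pairs. There are $\tO(1/\eps)$ calls in total, and every working set has size $\tO(Kp^{3/2}/\eps^3)$. \qed
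\end{proof}

It remains to implement the calls. We adapt the Chebyshev method of \cite{valiant,acw} to the group penalty.

\begin{proof}[of Theorem \ref{thm:subquad}]
A Gaussian projection to $O(\zeta^{-2}\log p)$ dimensions preserves all inner products among $O(p)$ vectors, up to $\zeta$ times the product of their norms. Apply it to the rows of each $X^{(k)}$ with $\zeta=\eps/4$, and divide by $\sqrt{1+\zeta}$. This takes $\tO(np)$ time, preserves (\ref{eq:scale}), and changes $S$ by at most $\eps/2$ per entry. After replacing $\eps$ by $\eps/2$, we may thus assume that any entry of $S$ costs $\tO(1)$ time. We may also assume that $p$ is large in terms of $K$ and $\eps$.

Consider one thresholding call. Since $\|\hat W-S\|_\infty\le132$, the maximum in (\ref{eq:nu}) is attained within $\eps/32$ on a fixed net of $(C/\eps)^K$ points of the $\ell_1$ ball. We treat each net point $x$ separately. Writing $Y_i^{(k)}$ and $X_i^{(k)}$ for rows, define the concatenations
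\[
\alpha_i=\big(\sqrt{|x_k|}\,(Y_i^{(k)},X_i^{(k)})\big)_{k},\qquad
\beta_j=\big(\operatorname{sign}(x_k)\sqrt{|x_k|}\,(Y_j^{(k)},-X_j^{(k)})\big)_{k}.
\]
Their squared norms are at most $132$, and $\ip{\alpha_i}{\beta_j}=\ip{(\hat W-S)_{\{i,j\}}}x$ for $i\ne j$. Project them to vectors $\alpha_i',\beta_j'$ in dimension $d=O(\eps^{-2}\log p)$, changing inner products by at most $\eps/64$. Put $y_{ij}=\ip{\alpha'_i}{\beta'_j}-\phi(x)$. Then $y_{ij}\ge-134$ always. A pair that is not suspect has $y_{ij}\le9\eps/64$. A violated pair has $y_{ij}\ge13\eps/64$ for some net point.

Let $T_t$ be the Chebyshev polynomial of degree $t$. It is bounded by $1$ in absolute value on $[-1,1]$, is increasing on $[1,\infty)$, and satisfies $T_t(1+z)\ge\frac12\exp(t\sqrt z)$ for $0<z<1$ \cite[Fact 4.1]{acw}. Define
\[
Q_{ij}=T_t\Big(1+\frac{y_{ij}-9\eps/64}{70}\Big),\qquad
b=\Big\lfloor\tfrac12\exp\Big(\tfrac t2\sqrt{\eps/1120}\Big)\Big\rfloor .
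\]
Then $Q_{ij}\ge-1$ always, $Q_{ij}\le1$ for pairs that are not suspect, and $Q_{ij}\ge2b^2$ whenever $y_{ij}\ge13\eps/64$.

Expanding in the $d$ products $\alpha'_{il}\beta'_{jl}$ writes $Q_{ij}$ as the inner product of a vector depending on $i$ and a vector depending on $j$, in dimension $\binom{d+t}t$. Take $t=\lfloor c_1\log p/\log(2/\eps)\rfloor$ for a small absolute constant $c_1$. Then
\[
\binom{d+t}t\le\Big(\frac{3(d+t)}t\Big)^t\le p^{0.1},\qquad
p^{\Omega(\sqrt\eps/\log(2/\eps))}\le b\le p^{0.1}.
\]

Split the variables into groups of size $b$, with one possibly smaller group. Sum the expanded vectors within each group, in time $\tO(p^{1.1})$. One rectangular matrix product then gives the sum of $Q_{ij}$ over every pair of groups, in time $\tO(p^2/b^2)$. Examine directly every block whose sum exceeds $b^2$, and return its violated pairs.

A block containing an entry $Q_{ij}\ge2b^2$ has sum above $b^2$, so every violated pair is found for some net point. Every examined block either lies on the diagonal or contains a suspect pair. The direct examination therefore costs $\tO(p^{3/2}b^2)\le\tO(p^2/b^2)$. Theorem \ref{thm:reduction} completes the proof. \qed
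\end{proof}

\section{Conclusion and Discussion}

Covariance thresholding was introduced as a preprocessing step that helps when the solution has small blocks. This paper shows that, applied to residuals, it solves joint graphical lasso on every input, up to an entrywise perturbation and about $p^{3/2}$ additional work. The resulting time is nearly linear in the size of the covariance matrices when $K$ and $1/\eps$ are polylogarithmic. It is subquadratic from the data when they are constant.

The results have limits. They are asymptotic bounds in real arithmetic, the powers of $1/\eps$ are large, and no implementation has been tested. The output is exact for a nearby input, so its graph need not equal the graph for $S$ itself. A $\tO(p^2)$ bound with only logarithmic dependence on $1/\eps$ is unlikely, since with zero penalties it would invert well-conditioned matrices to high precision in nearly quadratic time. Finally, the saving in Theorem \ref{thm:subquad} shrinks with $\eps$. By Theorem \ref{thm:reduction}, any faster implementation of the thresholding call immediately gives a faster solver, down to exponent $3/2$.

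\end{document}
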